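# Stochastic Zeroth-Order Optimisation with One Function Value per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced zeroth-order methods for finite sums evaluate the same component at several points of their choice. We study a weaker feedback: the method submits one point and receives the exact value of one component, which it does not choose. The objective is an average of $n$ smooth functions on $\mathbb R^d$ and is strongly convex with condition number $\kappa$. The components may arrive in any order that is independent of the method's random choices.

We show that $\tilde{\mathcal O}\big(d(1+\sqrt{\kappa/n})\log\frac1\epsilon\big)$ passes over the data suffice when the components are convex and each index is revealed after the query. If every pass is a permutation and some bound on the initial gradients is known, the indices need not be revealed at all. For uniform, cyclic or reshuffled orders the total is $\tilde{\mathcal O}\big(d(n+\sqrt{n\kappa})\log\frac1\epsilon\big)$ function values, the accelerated rate of methods that choose their components. For these orders we prove a lower bound that matches up to logarithmic factors when the accuracy is polynomially small and $\kappa\le nd^{c}$, where $c>0$ is an absolute constant.

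**Keywords:** zeroth-order optimisation, one-point feedback, variance reduction, cutting-plane methods, lower bounds

## Introduction

Zeroth-order optimisation is often motivated by systems that report only a loss, such as online auctions. In such a system we fix a parameter, a user arrives, and we observe one number. We cannot ask the same user to try a second parameter at once, and we may not know who the user was. The usual gradient estimator needs two values of the same component, and the usual variance reduction schemes also need to know which component it is.

Ajalloeian (2019) proves an $\mathcal O(d/T)$ rate for the two-point estimator on strongly convex finite sums. That thesis compares two ways of drawing directions: one direction for a whole batch (Option I), or a fresh direction for each component (Option II). Its experiments indicate that old evaluations remain useful, and it leaves their theoretical value open. We ask whether old evaluations can replace the second evaluation and the control over the index altogether.

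A simple baseline holds the point fixed until every component has answered. One pass then gives one value of the objective, and known methods need $\tilde{\mathcal O}(d\min\{\sqrt\kappa,d\})$ passes per digit of accuracy (Nesterov and Spokoiny (2017); Protasov (1996)). For smooth components, a strongly convex average and exact values, we prove the following.

- **Upper bound (Theorem 4).** With convex components, $\tilde{\mathcal O}(d(1+\sqrt{\kappa/n}))$ passes per digit suffice, for every arrival order independent of the method's randomness. The indices may be revealed after the queries. They may also stay hidden, provided the passes are permutations and a bound on the initial gradients is known. For non-convex components, $\sqrt n$ replaces $n$.
- **Lower bound (Theorem 6).** With convex components, uniform or permuted orders, $\kappa\le nd^c$ and polynomially small accuracy, every randomised method needs $\Omega(d(n+\sqrt{n\kappa}))$ values.

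With the common regularisation $1/n$ we have $\kappa=\mathcal O(n)$. A digit then costs $\tilde{\mathcal O}(d)$ passes, which up to logarithms is the price of one finite-difference gradient.

Our method uses both of Ajalloeian's options. A few shared directions let us match each anonymous component with a similar stored gradient. Fresh directions then give an estimate that is noisy in norm but accurate along any one fixed direction. This is enough for a cutting plane.

Chapter 1 defines the problem. Chapter 2 reviews related work and analyses the estimator. Chapter 3 presents the method and its convergence, and Chapter 4 gives the lower bound. Standard facts are collected in Appendix A, and Appendix B proves a proposition needed in Chapter 4.

# Chapter 1. Finite Sums and One-Point Feedback

## 1.1 The problem

We minimise
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$

**Assumption 1.** *Each $f_i$ has an $L$-Lipschitz gradient, $f$ is $\alpha$-strongly convex, and $f(0)-f^*\le\Delta$. The numbers $L,\alpha,\Delta$ are known.*

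## 1.2 Notations and definitions

We write $x^*$ for the minimiser, $f^*=f(x^*)$ and $\kappa=L/\alpha$. Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\tilde{\mathcal O}$ hides powers of $\log(2ndκ)$. We count only queries, and allow arbitrary exact computation between them.

**Definition 1** (one-point oracles). *At step $t$ the method submits a point $x_t$ and receives $f_{i_t}(x_t)$. The sequence $(i_t)$ is independent of the method's random choices.*

- *In the **labelled** oracle, $i_t$ is revealed together with the value. Every index occurs infinitely often. A pass ends as soon as every index has occurred since the end of the previous pass.*
- *In the **unlabelled** oracle, $i_t$ is never revealed. The sequence is a concatenation of unknown permutations of $[n]$, and each permutation is a pass. The method knows some $G\ge\max_i\|\nabla f_i(0)\|$.*

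The number $G$ affects only the length of the finite differences. With independent uniform indices, a pass has expected length at most $n(1+\ln n)$. In the upper bound we condition on $(i_t)$ and treat it as fixed.

**Definition 2** (regular point). *A point $x$ is regular if $f_i(x)=f_j(x)$ implies $\nabla f_i(x)=\nabla f_j(x)$ for all $i,j$.*

Almost every point is regular. Indeed, for $\psi=f_i-f_j$ the set $\{\psi=0,\ \nabla\psi\ne0\}$ is a $C^1$ hypersurface and has measure zero.

# Chapter 2. Gradient Estimation from One-Point Feedback

## 2.1 Related work

One-point estimators for bandit problems were analysed by Flaxman et al. (2005). With fresh noise in every value, Shamir (2013) proves that linear convergence is impossible, even for smooth and strongly convex functions. Zhang et al. (2022) subtract the previous step's value to reduce the variance, and obtain sublinear rates.

Liu et al. (2018) and Ajalloeian (2019) study zeroth-order versions of SVRG (Johnson and Zhang (2013)). Later methods converge linearly with $\tilde{\mathcal O}(d(n+\kappa))$ values per digit; see Zhang and Tang (2026). Finite differences inside the methods of Allen-Zhu (2017, 2018) give $\tilde{\mathcal O}(d(n+\sqrt{n\kappa}))$ for convex components and $\tilde{\mathcal O}(d(n+n^{3/4}\sqrt\kappa))$ otherwise. All these methods evaluate a component repeatedly on demand.

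Arjevani et al. (2020) study hidden indices sampled with replacement. They show that $\Omega(n^2)$ queries are then needed for high accuracy, even with gradients. Our unlabelled result therefore cannot extend to sampling with replacement.

We borrow three ideas besides the SVRG snapshot. Marsden et al. (2025) observe that a cutting plane needs accuracy along only one unknown direction, and exploit this for gradients with isotropic noise. Hofmann et al. (2015) share stored gradients between neighbouring data points whose identities are known. Our outer loop is the inexact accelerated proximal point method of Frostig et al. (2015) and Lin et al. (2015).

Exact-value lower bounds for a single smooth function were obtained by Wu et al. (2026) and Dorn et al. (2026). We claim no priority for the case $n=1$ of Theorem 6, and include a proof to make the finite-sum bound self-contained. It uses a Wigner matrix, as do the matrix–vector lower bounds of Simchowitz et al. (2018).

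## 2.2 Directional derivatives from passes

Close to a regular point, a component can be recognised by its value.

**Lemma 1.** *With either oracle, one pass at any point $x$ gives $f(x)$. Suppose that $x$ is regular and $\zeta>0$. Then, for a numbering of the components that depends only on $x$, each further pass can provide pairs $(u_i,y_i)_{i\in[n]}$ with*
$$|y_i-\langle\nabla f_i(x),u_i\rangle|\le\zeta .\tag{2.1}$$
*The method may choose between:*

- ***Option I:** all $u_i$ equal a prescribed vector of norm at most $\sqrt d$;*
- ***Option II:** the $u_i$ are uniform on $\{\pm1\}^d$, independent of each other and of the past.*

*Proof.* The first pass gives the list of values $f_i(x)$. In a further pass we submit $x+\mu u$, where $u$ is either the prescribed vector or a fresh sign vector at every step. If $L\mu d/2\le\zeta$, then
$$\Big|\frac{f_i(x+\mu u)-f_i(x)}{\mu}-\langle\nabla f_i(x),u\rangle\Big|\le\zeta .$$
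With labels, we keep the first answer of each component.

Without labels, we number the components by increasing value at $x$ and group equal values into classes. We also require $\mu\big((G+L\|x\|)\sqrt d+\zeta\big)$ to be less than half of every nonzero gap in the list. Each answer is then closest to the value of its own class, so we can form its difference quotient. We assign the $k$-th answer of a class to the $k$-th member of that class. Members of a class have the same gradient at $x$, which gives (2.1).

In both cases the step assigned to component $i$ does not depend on the directions. This gives the independence in Option II. ∎

## 2.3 The variance-reduced estimator

Without labels, the numbering changes from one point to the next, so we cannot look up a component's old gradient. We search the stored gradients for a close one instead.

**Snapshot at $w$.** Draw a point uniformly within distance $\zeta/L$ of $w$. It is almost surely regular. Apply Option I there with the $d$ coordinate vectors. After $d+1$ passes we have a list $\mathcal S$ of $n$ vectors that, in some order, are within $2\zeta\sqrt d$ of $\nabla f_1(w),\dots,\nabla f_n(w)$.

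**Estimate at a regular point $x$.** Fix $\omega\ge2$ and put $m=\lceil24(\omega+\ln(2n^2))\rceil$.

1. Make one pass at $x$.
2. Make $m$ Option I passes along independent sign vectors. Let $Z$ have these vectors, divided by $\sqrt m$, as its rows. For each $i$ we obtain $z_i$ with $\|z_i-Z\nabla f_i(x)\|\le\zeta$.
3. Choose $s_i\in\arg\min_{s\in\mathcal S}\|z_i-Zs\|$. Different components may choose the same $s$.
4. Make one Option II pass and return
$$g(x)=\frac1n\sum_{i=1}^n\big[s_i+(y_i-\langle s_i,u_i\rangle)u_i\big].\tag{2.2}$$

**Lemma 2.** *Let $D^2=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(w)\|^2$, and let $v$ be fixed before steps 1–4. With probability at least $1-2e^{-\omega}$,*
$$|\langle g(x)-\nabla f(x),v\rangle|\le\omega\Big(\frac{8D}{\sqrt n}+30\zeta\sqrt d\Big)\|v\| .\tag{2.3}$$

*Proof.* By (A.1), with probability at least $1-e^{-\omega}$, all $n^2$ vectors $h=\nabla f_i(x)-s$ with $s\in\mathcal S$ satisfy $\frac12\|h\|^2\le\|Zh\|^2\le\frac32\|h\|^2$. Condition on steps 1–3 and assume this event.

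Put $h_i=\nabla f_i(x)-s_i$. For every $s\in\mathcal S$,
$$\|h_i\|\le\sqrt2\,(\|z_i-Zs\|+\zeta)\le\sqrt3\,\|\nabla f_i(x)-s\|+2\sqrt2\,\zeta .$$
Taking $s$ to be the stored approximation of $\nabla f_i(w)$ gives
$$\|h_i\|\le2\|\nabla f_i(x)-\nabla f_i(w)\|+7\zeta\sqrt d .\tag{2.4}$$

By (2.1), $\langle g(x)-\nabla f(x),v\rangle$ is within $\zeta\sqrt d\|v\|$ of
$$X=\frac1n\sum_i\big(\langle h_i,u_i\rangle\langle u_i,v\rangle-\langle h_i,v\rangle\big)=\frac1n\sum_i\sum_{a<b}(h_{ia}v_b+h_{ib}v_a)u_{ia}u_{ib}.$$
The monomials are orthonormal. Hence (2.4) gives
$$\mathbb EX^2\le\frac{2\|v\|^2}{n^2}\sum_i\|h_i\|^2\le\frac{2\|v\|^2}{n}\big(2D+7\zeta\sqrt d\big)^2 .$$
By (A.2) and Markov's inequality, $|X|\le e\omega\sqrt{\mathbb EX^2}$ with probability at least $1-e^{-\omega}$. Adding $\zeta\sqrt d\|v\|$ gives (2.3). ∎

## 2.4 Discussion of the bound

The mean squared error of $g(x)$ can be of order $dD^2/n$. Along one direction the factor $d$ disappears. A cutting-plane method needs only this directional accuracy, and it takes $\tilde{\mathcal O}(d)$ iterations. Keeping the iteration count low matters, since every iteration costs a pass. The usual $\sqrt\kappa$ iterations of an accelerated gradient method would be too many when $d^2\ll\min\{n,\kappa\}$.

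# Chapter 3. The Proposed Method

Let $\rho=n$ if the components are convex, and $\rho=\sqrt n$ otherwise. We set
$$N=\lceil4d\ln(240(n+1))\rceil,\qquad\omega=\ln(32N),\qquad\ell=400\,\omega,$$
$$\lambda=\alpha+\frac{L\ell^2}{\rho},\qquad\beta=\alpha+\lambda,\qquad\zeta=\frac1\ell\sqrt{\frac{\beta\tau}{d}},$$
where $\tau>0$ is chosen in Section 3.2.

## 3.1 Cutting planes for a regularised problem

For a centre $y$ let
$$F(x)=f(x)+\frac\lambda2\|x-y\|^2,\qquad p=\arg\min F,\qquad\delta(x)=F(x)-F(p).$$
The function $F$ is $\beta$-strongly convex and $L_F$-smooth, where $L_F=L+\lambda\le(n+1)\beta$. Moreover,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(p)\|^2\le\frac{2n\beta}{\ell^2}\,\delta(x).\tag{3.1}$$
For convex components, (A.3) bounds the left side by $2L\big(f(x)-f(p)-\langle\nabla f(p),x-p\rangle\big)\le2L\delta(x)$, and $L\le n\beta/\ell^2$. Otherwise the left side is at most $L^2\|x-p\|^2\le2L^2\delta(x)/\beta$, and $L^2\le n\beta^2/\ell^2$.

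**Algorithm 1** `ZO_CUT`$(w,y)$

1. Evaluate $f(w)$ and take a snapshot $\mathcal S$ at $w$. Let $\bar s$ be its mean.
2. Put $\gamma=\|\bar s+\lambda(w-y)\|+\sqrt{\beta\tau}$. Let $C_0$ be the ball with centre $w$ and radius $3\gamma/\beta$.
3. For $j=1,\dots,N$:
   - Draw $x_j$ uniformly from a small ball around the centroid of $C_{j-1}$. Take the ball small enough that every half-space bounded by a hyperplane through $x_j$ contains at most $3/4$ of the volume of $C_{j-1}$.
   - Compute $g_j=g(x_j)+\lambda(x_j-y)$ by (2.2).
   - Set $C_j=C_{j-1}\cap\{x:\langle g_j,x-x_j\rangle\le0\}$. If $g_j=0$, cut along any hyperplane through $x_j$.
4. Return the point $w^+$ among $w,x_1,\dots,x_N$ with the smallest value of $F$.

The small ball exists by (A.4), and each $x_j$ is almost surely regular. The algorithm takes $d+2+N(m+2)=\mathcal O(d\log^2(2nd))$ passes.

**Lemma 3.** *For all $w$ and $y$, the output satisfies $\mathbb E\,\delta(w^+)\le\frac12\delta(w)+\tau$.*

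*Proof.* Put $\theta=\delta(w)/4+\tau$. Let $B$ be the ball with centre $p$ and radius $r=\sqrt{\theta/L_F}$. By smoothness, $\delta\le\theta/2$ on $B$.

We first compare $B$ with $C_0$. Since $\|\bar s-\nabla f(w)\|\le2\zeta\sqrt d\le\sqrt{\beta\tau}$, we have
$$\max\{\|\nabla F(w)\|,\sqrt{\beta\tau}\}\le\gamma\le\sqrt{2L_F\delta(w)}+2\sqrt{\beta\tau}\le5\sqrt{L_F\theta}.$$
The first inequality gives $\|w-p\|\le\gamma/\beta$ and $\theta\le9\gamma^2/(8\beta)$. Thus $r\le2\gamma/\beta$ and $B\subset C_0$. The last inequality bounds the ratio of the radii by $15L_F/\beta$. Therefore
$$\frac{\operatorname{vol}C_N}{\operatorname{vol}B}\le(3/4)^N\big(15(n+1)\big)^d\le\frac1{16}.$$

For the analysis, draw $z$ uniformly from $B$, independently of the algorithm. With probability at least $15/16$ some cut removes $z$, and for that cut
$$\langle g_j,z-x_j\rangle\ge0 .\tag{3.2}$$

Now fix $j$, and condition on $z$ and on the history up to the choice of $x_j$. Suppose that $\delta_j:=\delta(x_j)>\theta$, and put $v=z-x_j$. Convexity and strong convexity give
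$$\langle\nabla F(x_j),v\rangle\le\delta(z)-\delta_j<-\frac{\delta_j}2,\qquad\|v\|\le2\sqrt{2\delta_j/\beta}.$$
Since $\delta(w)\le4\delta_j$, inequality (3.1) gives $D/\sqrt n\le3\sqrt{2\beta\delta_j}/\ell$. Since $\tau\le\delta_j$, the right side of (2.3) is at most
$$\frac\omega\ell\big(96\,\delta_j+60\sqrt{2\tau\delta_j}\big)\le\frac{\delta_j}2 .$$
By Lemma 2, (3.2) then has conditional probability at most $2e^{-\omega}=1/(16N)$.

A union bound shows that, with probability at least $7/8$, some $x_j$ has $\delta(x_j)\le\theta$. We always have $\delta(w^+)\le\delta(w)$. Hence $\mathbb E\delta(w^+)\le\theta+\delta(w)/8\le\frac12\delta(w)+\tau$. ∎

## 3.2 Acceleration and convergence

Given a target $\epsilon\in(0,\Delta]$, set
$$q=\sqrt{\frac{\alpha}{2\lambda}},\qquad\tau=\frac{q^2\epsilon}{512\kappa},\qquad M=\Big\lceil\log_2\frac{64\kappa}{q^2}\Big\rceil,\qquad K=\Big\lceil\frac2q\ln\frac{16\kappa\Delta}{\epsilon}\Big\rceil .$$

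**Algorithm 2** `ZO_CUT_momentum`

1. Start from $x=v=0$.
2. Repeat $K$ times:
   - Put $y=(x+qv)/(1+q)$ and $w=y$.
   - Apply $w\leftarrow$ `ZO_CUT`$(w,y)$ a total of $M$ times.
   - Update $x\leftarrow w$ and $v\leftarrow(1-q)v+qy-(y-w)/q$.
3. Return $\hat x=x$.

**Theorem 4.** *Suppose that Assumption 1 holds and that we use either oracle of Definition 1. Then Algorithm 2 returns $\hat x$ with $\mathbb Ef(\hat x)-f^*\le\epsilon$ after*
$$\mathcal O\Big(d\Big(1+\sqrt{\frac\kappa\rho}\Big)\log^4(2nd\kappa)\,\log\frac{2\kappa\Delta}\epsilon\Big)\tag{3.3}$$
*passes, where $\rho=n$ for convex components and $\rho=\sqrt n$ otherwise.*

*Proof.* Let $\phi(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$ and $a=\alpha/2=q^2\lambda$. By (A.5), $\phi$ is $\lambda$-smooth and $a$-strongly convex. Define
$$\Psi(x,v)=\phi(x)-f^*+\frac a2\|v-x^*\|^2 .$$
Both $x$ and $v$, and hence $y$, lie within $\sqrt{2\Psi/a}$ of $x^*$. Therefore
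$$f(x)-f^*\le2\kappa\Psi,\qquad\delta(y)\le f(y)-f^*\le2\kappa\Psi .\tag{3.4}$$

We first consider an exact step, in which $w=p$. Put $h=\nabla\phi(y)=\lambda(y-p)$ and $\bar v=(1-q)v+qy$. The new points are $x^+=y-h/\lambda$ and $v^+=\bar v-(q/a)h$, so
$$\phi(x^+)\le\phi(y)-\frac{\|h\|^2}{2\lambda},\qquad\frac a2\|v^+-x^*\|^2=\frac a2\|\bar v-x^*\|^2-q\langle h,\bar v-x^*\rangle+\frac{\|h\|^2}{2\lambda}.$$
The definition of $y$ gives $q(\bar v-x^*)=(1-q)(y-x)+q(y-x^*)$. Strong convexity then yields
$$-q\langle h,\bar v-x^*\rangle\le(1-q)\big(\phi(x)-\phi(y)\big)+q\Big(f^*-\phi(y)-\frac a2\|y-x^*\|^2\Big).$$
We also have $\|\bar v-x^*\|^2\le(1-q)\|v-x^*\|^2+q\|y-x^*\|^2$. Adding these relations gives $\Psi(x^+,v^+)\le(1-q)\Psi(x,v)$.

Using $w$ in place of $p$ moves $x^+$ by $w-p$ and $v^+$ by $(w-p)/q$. The function $\sqrt{\phi-f^*}$ is $\sqrt{\lambda/2}$-Lipschitz, because $\|\nabla\phi\|^2\le2\lambda(\phi-f^*)$. Thus $\sqrt\Psi$ changes by at most $\sqrt\lambda\|w-p\|\le\sqrt{2\delta(w)}$.

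Let $R_k^2$ be the expectation of $\Psi$ after $k$ iterations. In the next iteration, Lemma 3 and (3.4) give $\mathbb E\delta(w)\le2^{1-M}\kappa R_k^2+2\tau$. By Minkowski's inequality and the choice of $M$,
$$R_{k+1}\le\Big(1-\frac q2\Big)R_k+\frac q4R_k+2\sqrt\tau .$$
Since $R_0^2\le2\Delta$, we obtain
$$R_K\le e^{-qK/4}\sqrt{2\Delta}+\frac{8\sqrt\tau}q\le\sqrt{\frac{\epsilon}{2\kappa}} .$$
The accuracy claim follows from (3.4). There are $KM$ calls to Algorithm 1, and $1/q=\mathcal O(1+\ell\sqrt{\kappa/\rho})$. This gives (3.3). ∎

**Remark 5.** *For labelled uniform indices, and for labelled or unlabelled permutations, the expected number of values is*
$$\tilde{\mathcal O}\Big(d(n+\sqrt{n\kappa})\log\frac{2\Delta}\epsilon\Big)\quad\text{or}\quad\tilde{\mathcal O}\Big(d(n+n^{3/4}\sqrt\kappa)\log\frac{2\Delta}\epsilon\Big),$$
*for convex or general components respectively. A fixed cyclic order is included, because the analysis averages over the directions and never over the indices.*

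# Chapter 4. Lower Bound

We now allow any measurable randomised method, with any stopping rule.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $1\le\kappa\le nd^c$ and $\epsilon\le c\Delta(1+\kappa/n)^{-3}$. Let the indices be independent and uniform, or any given concatenation of permutations. Suppose that a method achieves $\mathbb Ef(\hat x)-f^*\le\epsilon$ on every sum of convex quadratics satisfying Assumption 1. Then on some such sum its expected number of queries is at least*
$$c\,d\,(n+\sqrt{n\kappa}),$$
*even if it is given the labels.*

*Proof.* Rescaling $x$ and $f$ adjusts $L$ and $\Delta$ freely. It therefore suffices to construct instances with condition number at most $\kappa$. Let $k=\lfloor\sqrt{\kappa/(10n)}\rfloor$, and let $k_0$ be the constant of Proposition 8 in Appendix B, enlarged if necessary.

**Case $k<k_0$.** Here $\kappa=\mathcal O(n)$, so a bound of order $nd$ suffices. Take $f_i(x)=\frac12\|x\|^2-\langle a_i,x\rangle$ with independent $a_i\sim\mathcal N(0,\frac ndI)$. The minimiser is the mean $\bar a$, and $\mathbb E\|\bar a\|^2=1$. With probability at least $0.99$, the instance satisfies Assumption 1 with $\Delta=50$.

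Suppose that the method makes at most $nd/20$ queries in expectation on each admissible instance. Stop it after $\lfloor nd/2\rfloor$ queries. On an admissible instance, this interrupts it with probability at most $0.1$.

Given the transcript, the $a_i$ are independent Gaussians with covariances $\frac nd\Pi_i$, where $\Pi_i$ projects onto the orthogonal complement of the points at which $f_i$ was evaluated. The conditional covariance of $\bar a$ thus has trace at least $1/2$.

Let $Y=\|\hat x-\bar a\|^2$. Conditionally, $\mathbb EY\ge1/2$ and, by Gaussianity, $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge1/20)\ge0.27$. So with probability at least $0.16$ the instance is admissible, the method is not interrupted, and its error $Y/2$ is at least $1/40$. This is a contradiction for small $c$.

**Case $k\ge k_0$.** For small $c$, the condition $\kappa\le nd^c$ ensures that Proposition 8 applies. Take the matrix $A$, the unit vector $b$ and the budget $T_0$ from there. Put $\alpha_0=1/(2k^2)$, so that $\alpha_0I\preceq A\preceq5I$. Define
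$$f_i(x)=\frac{\alpha_0}2\|x\|^2\quad(i<n),\qquad f_n(x)=\frac{\alpha_0}2\|x\|^2+\frac n2x^\top(A-\alpha_0I)x-n\langle b,x\rangle .$$
These functions are convex and $5n$-smooth, and $f(x)=\frac12x^\top Ax-\langle b,x\rangle$. Assumption 1 holds with condition number $10nk^2\le\kappa$ and $\Delta=k^2$.

Only values of $f_n$ carry information. If the method makes $T$ queries, the expected number of such values is at most $\mathbb ET/n+1$. For uniform indices this holds because $i_t$ is independent of the decision to make query $t$.

Suppose that $\mathbb ET\le nT_0/20$. Since $T_0\ge20$, the method sees more than $T_0$ values of $f_n$ with probability at most $0.1$. On the event $\tilde W=W$ of Proposition 8, each such value is a linear measurement $\langle xx^\top,W\rangle$. Apply the proposition to the method simulated from these measurements and stopped if it asks for more than $T_0$ of them. With probability at least $0.8$,
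$$f(\hat x)-f^*\ge\frac{\alpha_0}{2(50k)^2}=10^{-4}k^{-6}\Delta .$$
This contradicts the assumed accuracy for small $c$. Hence $\mathbb ET>nT_0/20=\Omega(ndk)$, which is of order $d(n+\sqrt{n\kappa})$. ∎

**Remark 7.** *Some restriction on $\kappa$ is necessary. The method of Protasov (1996), run with one pass per value, needs $\tilde{\mathcal O}(d^2)$ passes per digit. This is fewer than (3.3) once $\kappa$ is much larger than $nd^2$.*

# Conclusion and future work

For smooth strongly convex finite sums with exact values, the accelerated variance-reduced rates survive, up to logarithmic factors, when the method receives one value per step and has no control over the component. If the data are visited in permutations and a bound on the initial gradients is known, they also survive without labels. For convex components, the rate is optimal up to logarithms at the polynomially small accuracies and condition numbers covered by Theorem 6.

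Our lower bound does not cover $nd^c<\kappa<nd^2$, and it does not match the rate for non-convex components. The method is designed to save queries: it stores $n$ vectors and computes centroids. Without labels, it also uses differences shorter than the gaps between component values. It would be interesting to find a version with cheap iterations that tolerates noisy values.

# Appendix A. Useful lemmas

We use the following standard results.

**(A.1)** (Achlioptas (2003).) If $Z\in\mathbb R^{m\times d}$ has independent uniform entries $\pm1/\sqrt m$, then $\mathbb P\big(\big|\|Zh\|^2-\|h\|^2\big|>\|h\|^2/2\big)\le2e^{-m/24}$ for every $h$.

**(A.2)** (O'Donnell (2014), Theorem 9.21.) A polynomial $X$ of degree two in independent uniform signs satisfies $(\mathbb E|X|^\omega)^{1/\omega}\le(\omega-1)\sqrt{\mathbb EX^2}$ for $\omega\ge2$.

**(A.3)** (Nesterov (2004).) A convex $L$-smooth function $\psi$ satisfies $\|\nabla\psi(x)-\nabla\psi(p)\|^2\le2L\big(\psi(x)-\psi(p)-\langle\nabla\psi(p),x-p\rangle\big)$.

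**(A.4)** (Grünbaum (1960).) A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side.

**(A.5)** If $f$ is $\alpha$-strongly convex, its Moreau envelope $\phi(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$ is $\lambda$-smooth and $\frac{\alpha\lambda}{\alpha+\lambda}$-strongly convex. It satisfies $\phi\le f$ and has the same minimiser and minimum as $f$. Also $\nabla\phi(y)=\lambda(y-p)$, where $p$ attains the minimum.

For the last two facts, let $W$ be a centred Gaussian symmetric $d\times d$ matrix such that $\langle E,W\rangle$ has variance $2/d$ for every symmetric $E$ with $\|E\|_F=1$.

**(A.6)** (Davidson and Szarek (2001).) $\mathbb P(\|W\|\ge2+t)\le2e^{-dt^2/4}$ for $t>0$.

**(A.7)** (Bai (1993).) The expected spectral distribution of $W$ is within Kolmogorov distance $\mathcal O(d^{-1/4})$ of the semicircle law $\sigma$ on $[-2,2]$.

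# Appendix B. Solving a random linear system from linear measurements

Let $W$ be as in Appendix A, let $b$ be a fixed unit vector, and let $k\ge2$ be an integer. Obtain $\tilde W$ by clipping the eigenvalues of $W$ to the interval $|s|\le2+1/(2k^2)$. Put
$$r=1-\frac1k,\qquad A=(r+r^{-1})I-\tilde W,\qquad x^*=A^{-1}b .$$
Since $2+k^{-2}\le r+r^{-1}\le5/2$, we have $\frac1{2k^2}I\preceq A\preceq5I$.

**Proposition 8.** *There are absolute constants $k_0,C_0$ such that the following holds for $k\ge k_0$ and $d\ge k^{C_0}$. Let $\hat x$ be computed from at most $T_0=\lfloor k/5\rfloor\lfloor d/4\rfloor$ adaptively chosen measurements $\langle E,W\rangle$. Then, with probability at least $0.9$, we have $\tilde W=W$ and $\|\hat x-x^*\|\ge1/(50k)$.*

*Proof.* The letter $P$ denotes a quantity bounded by $k^C$ for an absolute constant $C$. It may change from line to line.

**Step 1: Gaussian conditioning.** Fix the method's random seed. By Gram–Schmidt, and by adding measurements if necessary, we may assume that the measurement matrices $E_1,\dots,E_{T_0}$ are symmetric and orthonormal. Let $\mathcal F_t$ be the information after $t$ measurements, and write $\mathbb E_t$ for the conditional expectation. The matrix $E_t$ is $\mathcal F_{t-1}$-measurable.

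Given $\mathcal F_t$, the part of $W$ orthogonal to $E_1,\dots,E_t$ is still Gaussian, with variance $2/d$ in each direction. The Gaussian Poincaré inequality has two consequences. First,
$$\operatorname{Var}(\psi(W)\mid\mathcal F_t)\le P/d\tag{B.1}$$
for every scalar $P$-Lipschitz function $\psi$, which may depend on $\mathcal F_t$. Second, for every Lipschitz function $H(W)$ with values in a Euclidean space,
$$\mathbb E\|\mathbb E_TH\|^2\le\|\mathbb EH\|^2+\frac2d\sum_{t\le T}\mathbb E\|\mathbb E_t\,\partial_{E_t}H\|^2 .\tag{B.2}$$
To see (B.2), condition on $\mathcal F_{t-1}$. Then $\mathbb E_tH$ is a function of $\langle E_t,W\rangle$ with derivative $\mathbb E_t\partial_{E_t}H$. Apply the Poincaré inequality and sum over the martingale increments.

**Step 2: Chebyshev vectors.** Define polynomials $U_j$ by $\sum_{j\ge0}\xi^jU_j(s)=(1-\xi s+\xi^2)^{-1}$. They are orthonormal for $\sigma$, and $U_0=1$. Differentiating the generating function gives
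$$\partial_EU_{j+1}(W)=\sum_{l=0}^jU_l(W)\,E\,U_{j-l}(W).\tag{B.3}$$
For $j\le k$ put $V_j=U_j(\tilde W)$ and $q_j=V_jb$.

We have $|U_j|\le j+1$ on $[-2,2]$ and $|U_j(\pm2\cosh t)|\le(j+1)e^{jt}$ for $t\ge0$. Hence $\|V_j\|\le e(k+1)$. Clipping is the Frobenius projection onto a convex set, so (B.3) shows that $V_j$ is $P$-Lipschitz in the Frobenius norm.

By (A.6), clipping is active with probability at most $P/d$. By orthogonal invariance and (A.7), $\mathbb EV_j=m_jI$ with $|m_j|\le Pd^{-1/4}$ for $j\ge1$.

We measure how much of $q_j$ is known after $T$ measurements by
$$a_j(T)=\mathbb E\|\mathbb E_Tq_j\|^2 .$$

**Step 3: learning $q_{j+1}$ requires measurements along $q_j$.** We claim that, for $j<k$ and $T\le T_0$,
$$a_{j+1}(T)\le\frac2d\,\mathbb E\sum_{t\le T}\|E_t\,\mathbb E_Tq_j\|^2+Pd^{-1/4}.\tag{B.4}$$

We apply (B.2) to $q_{j+1}$ and expand the derivative by (B.3). Consider a term with $l\ge1$. Write $q=q_{j-l}$ and $B=\mathbb E_TV_l$, and split
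$$V_lE_tq=BE_tq+(V_l-B)E_tq .$$
Applying (B.2) to $V_l$ gives $\mathbb E\|B\|_F^2\le dm_l^2+PT/d\le P\sqrt d$. Bessel's inequality, used for each row of $B$, gives $\sum_t\|BE_tq\|^2\le\|B\|_F^2\|q\|^2$.

For the second part, diagonalise $E_t=\sum_i\eta_ie_ie_i^\top$, where $\sum_i|\eta_i|\le\sqrt d$. For every $\mathcal F_T$-measurable unit vector $v$, (B.1) gives
$$\big|v^\top\mathbb E_T[(V_l-B)E_tq]\big|=\Big|\sum_i\eta_i\operatorname{Cov}(v^\top V_le_i,\ e_i^\top q\mid\mathcal F_T)\Big|\le\frac P{\sqrt d}.$$
Combining the two parts by Jensen's inequality, we get
$$\frac2d\sum_{t\le T}\mathbb E\|\mathbb E_t[V_lE_tq]\|^2\le\frac P{\sqrt d}.$$

When clipping is active, the derivative differs from the expansion by at most $P$. The corresponding sum for this difference is at most $P/d$. The sum for $l=0$ is $\frac2d\sum_t\mathbb E\|E_t\mathbb E_tq_j\|^2$. It is at most $P$, and by Jensen's inequality it is also at most the first term of (B.4). Minkowski's inequality over these terms, together with $\|\mathbb Eq_{j+1}\|^2\le P/\sqrt d$, proves (B.4).

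**Step 4: recently learned vectors cannot yet have been measured in full.** Suppose that $S=T-\lfloor d/4\rfloor\ge0$. Put $y=\mathbb E_Tq_j$, $p=\mathbb E_Sq_j$ and $h=y-p$. Then $\mathbb E\|h\|^2=a_j(T)-a_j(S)$.

Define the linear map $J_y:u\mapsto(uy^\top+yu^\top)/2$. It satisfies
$$\langle E,J_yu\rangle=u^\top Ey,\qquad\|J_y\|\le\|y\|,\qquad\|J_y\|_F^2=\frac{d+1}2\|y\|^2 .$$
For $t\in\{S,T\}$, let $\Pi_t$ project onto $\operatorname{span}(E_1,\dots,E_t)+\operatorname{range}J_p$. Then $(I-\Pi_T)J_y=(I-\Pi_T)J_h$, and $\Pi_T-\Pi_S$ is a projection of rank at most $d/4$. Hence
$$\sum_{t\le T}\|E_ty\|^2\le\|\Pi_TJ_y\|_F^2\le\frac{d+1}2\big(\|y\|^2-\|h\|^2\big)+\|\Pi_SJ_h\|_F^2+\frac d4\|h\|^2 .$$

We have $\|\Pi_SJ_h\|_F^2=h^\top Qh$, where $Q$ is the sum of the squares of the matrices in an orthonormal basis of the range of $\Pi_S$. The matrix $Q$ is positive semidefinite and $\mathcal F_S$-measurable, with trace at most $S+d$. By (B.1), $\mathbb E_S[hh^\top]\preceq(P/d)I$, so $\mathbb E\,h^\top Qh\le P$. Substituting into (B.4) gives
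$$a_{j+1}(T)\le\tfrac12a_j(S)+\tfrac12a_j(T)+\nu,\qquad\nu=Pd^{-1/4}.$$

We have $a_0=1$, and we may take $\nu\ge a_j(0)$ for $1\le j\le k$. Induction on $j$ now gives
$$a_j\big(i\lfloor d/4\rfloor\big)\le2^i(3/4)^j+j\nu\qquad\text{for integers }0\le i\le k/5 .$$
In particular, $a_k(T_0)\le0.9^k+Pd^{-1/4}$.

**Step 5: the solution is correlated with $q_k$.** The generating function gives
$$\int\frac{U_k(s)}{r+r^{-1}-s}\,d\sigma(s)=r^{k+1}\ge\frac14\qquad(k\ge5).$$
By orthogonal invariance and (A.7), $\mathbb E\langle q_k,x^*\rangle\ge\frac14-Pd^{-1/4}$. By (B.1), the variance of $\langle q_k,x^*\rangle$ is at most $P/d$.

Since $\|x^*\|\le2k^2$, we may project $\hat x$ onto the ball of radius $2k^2$ without increasing its error. Then
$$\mathbb E\langle q_k,\hat x\rangle^2\le4k^4\big(a_k(T_0)+P/d\big)\le4k^4\,0.9^k+Pd^{-1/4}.$$
Choose $C_0$ and then $k_0$ large. By Chebyshev's inequality and (A.6), with probability at least $0.9$ we have $\tilde W=W$ and $\langle q_k,x^*-\hat x\rangle\ge1/8$. Since $\|q_k\|\le e(k+1)$, this gives $\|\hat x-x^*\|\ge1/(50k)$. ∎
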